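# SEQUENTIAL COMPACTNESS AND SYSTEMS OF GENERALISED SET-VALUED VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how far metrisability can be relaxed in Peng's existence theorems for countable systems of variational-like inequalities, when continuity is assumed only along sequences. If the kernels are separately sequentially continuous, solutions exist on all sequentially compact convex sets. Conversely, if a compact convex set in a locally convex space is not sequentially compact, then one of its closed convex subsets carries an unsolvable system of two scalar variational inequalities with sequentially continuous operators. The least weight at which solvability fails is therefore the splitting number. Under the continuum hypothesis, we construct a compact convex set on which every single variational inequality with sequentially continuous data is solvable, while a system of two is not.

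## 1. INTRODUCTION

Vector variational inequalities go back to Giannessi [9]. Systems of scalar inequalities were studied by Pang [14] and by Ansari and Yao [2], and systems of vector inequalities by Ansari, Schaible and Yao [1]. Peng [15] allowed set-valued operators, moving cones and general kernels, and proved existence without monotonicity for countably many inequalities on compact convex metrisable sets. Implicit versions were later treated by Peng and Zheng [16] and by Lin [12].

Countability and metrisability can be dispensed with by using the maximal element theorems of Deguire, Tan and Yuan [7], but continuity must then be checked along nets. In the setting of [15] it suffices to check sequences, which is often all that can be done in a weak or weak* topology. The closest results under sequential hypotheses concern fixed points. Arino, Gautier and Penot [3] proved a fixed point theorem for weakly sequentially continuous maps on weakly compact convex sets in metrisable locally convex spaces; such maps are automatically weakly continuous. Barroso, Kalenda and Rebouças [4] obtained fixed points of sequentially continuous *affine* maps on sequentially compact convex sets. They also found sequentially continuous maps without fixed points on certain compact convex subsets of $\ell_\infty^*$, of weight $2^{\aleph_0}$.

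This paper finds the exact dividing line for systems of variational inequalities. Theorem 3.1 gives existence on sequentially compact convex sets, for separately sequentially continuous kernels. Theorem 4.2 proves the converse for compact convex sets, provided that systems on closed convex subsets are admitted. Corollary 4.3 identifies the critical weight as the splitting number $\mathfrak s$, which is consistently smaller than $2^{\aleph_0}$. Theorem 4.6 shows, under the continuum hypothesis, that solvability of all single variational inequalities on a set does not pass to systems. Finally, Example 4.1 shows that continuity of the kernel in its first argument, which [15] does not need, cannot be omitted from Theorem 3.1.

## 2. PROBLEM STATEMENT AND PRELIMINARIES

Let $I$ be a countable index set. For $i\in I$, let $E_i$ and $Y_i\neq\{0\}$ be real Hausdorff topological vector spaces, and let $X_i\subset E_i$ be nonempty and convex. Put $X=\prod_{i\in I}X_i$. The space $L(E_i,Y_i)$ of continuous linear operators carries the topology of uniform convergence on the bounded subsets of $E_i$. Let
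$$T_i:X\to2^{L(E_i,Y_i)},\qquad C_i:X\to2^{Y_i},\qquad \eta_i:X_i\times X_i\to E_i,$$
where each $C_i(x)$ is a closed pointed convex cone with nonempty interior. The problem is to find $x\in X$ such that, for each $i\in I$,
$$\forall y\in X_i,\ \exists v\in T_i(x):\quad\langle v,\eta_i(y,x_i)\rangle\notin-\operatorname{int}C_i(x).$$
Equivalently, all the sets
$$P_i(x)=\{y\in X_i:\langle T_i(x),\eta_i(y,x_i)\rangle\subset-\operatorname{int}C_i(x)\}$$
are to be empty.

If $\eta_i(y,x_i)=y-x_i$, we speak of *variational inequalities*. If, in addition, $Y_i=\mathbb R$, $C_i(x)=[0,\infty)$ and $T_i$ is single-valued, they are *scalar*, and the problem reads
$$\langle T_i(x),y-x_i\rangle\geqslant0\qquad(y\in X_i,\ i\in I).$$

REMARK 2.1. The theorems of [15] also involve constraint maps $D_i:X\to2^{X_i}$, which are upper semicontinuous with closed values and have open lower sections. Each lower section is then both open and closed in the connected set $X$, so $D_i$ is constant. Nothing is lost by omitting these maps.

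DEFINITION 2.1: A set-valued map $T$ is *sequentially upper semicontinuous* if, whenever $x^k\to x$, every open set containing $T(x)$ contains $T(x^k)$ for all large $k$.

DEFINITION 2.2: The system is called *sequential* if, for each $i\in I$,

(i) whenever $x^k\to x$ and $z\in\operatorname{int}C_i(x)$, some neighbourhood of $z$ lies in $C_i(x^k)$ for all large $k$;

(ii) $T_i$ is sequentially upper semicontinuous with nonempty compact values;

(iii) $\eta_i$ is sequentially continuous in each argument separately;

(iv) $x_i\notin\operatorname{Co}P_i(x)$ for all $x\in X$, where $\operatorname{Co}$ denotes the convex hull.

REMARK 2.2. Condition (i) holds if $Y_i\setminus(-\operatorname{int}C_i)$ has closed graph, and hence under the hypotheses of [15]. The proofs in [15] show that (iv) follows from the generalised partial $L$-$\eta_i$-condition, and also from condition (iii) of [15, Theorem 3.4]. For variational inequalities, (iii) and (iv) are automatic.

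In the next lemma we suppress the index $i$. Let $C(x)^*$ be the set of continuous linear functionals that are nonnegative on $C(x)$. For $e\in\operatorname{int}C(x)$, put
$$G(x,e)=\{\lambda\circ v:\ v\in T(x),\ \lambda\in C(x)^*,\ \lambda(e)=1\}.$$
Separating a point from an open convex set gives
$$\langle T(x),z\rangle\subset-\operatorname{int}C(x)\iff g(z)<0\ \text{ for all }g\in G(x,e).\tag{1}$$

**LEMMA 2.1.** *Assume* (i) *and* (ii). *Let $x^k\to x$ and $e\in\operatorname{int}C(x)$. There is $k_0$ such that $e\in\operatorname{int}C(x^k)$ for $k\geqslant k_0$ and the following hold.*

(a) *The formula $p(z)=\sup\{|g(z)|:g\in G(x^k,e),\ k\geqslant k_0\}$ defines a finite, sequentially continuous seminorm on $E$.*

(b) *Put $\varphi_k(z)=\sup\{g(z):g\in G(x^k,e)\}$. If $\langle T(x),z\rangle\subset-\operatorname{int}C(x)$, then $\limsup_k\varphi_k(z)<0$.*

PROOF: Choose $k_0$ and a balanced neighbourhood $N$ of $0$ with $e+N\subset C(x^k)$ for $k\geqslant k_0$. All the functionals $\lambda$ concerned satisfy $|\lambda|\leqslant1$ on $N$. By (ii), the set $H=T(x)\cup\bigcup_kT(x^k)$ is compact.

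Let $z_n\to0$ and $\varepsilon>0$. Since $\{z_n\}$ is bounded, there are $v_1,\dots,v_m\in H$ such that each $v\in H$ satisfies $(v-v_j)(\{z_n\})\subset\varepsilon N$ for some $j$. Hence $p(z_n)\leqslant2\varepsilon$ for large $n$. Taking $z_n=z/n$ shows that $p$ is finite, and (a) follows.

In (b), the set $K=\langle T(x),z\rangle$ is compact, so $K+\delta e\subset-\operatorname{int}C(x)$ for some $\delta>0$. By (i) and compactness, there is an open set $O\supset K$ with $O+\delta e\subset-C(x^k)$ for large $k$. By (ii), $\langle T(x^k),z\rangle\subset O$ for large $k$, and then $\varphi_k(z)\leqslant-\delta$. ∎

Since $|\varphi_k(z)-\varphi_k(z')|\leqslant p(z-z')$, the lemma and (1) show that, in a sequential system,
$$x^k\to x,\quad y\in P_i(x)\quad\Longrightarrow\quad y\in P_i(x^k)\ \text{ for all large }k.\tag{2}$$

The *weight* of a space is the least size of a base. The *splitting number* $\mathfrak s$ is the least size of a family of subsets of $\mathbb N$ such that every infinite subset of $\mathbb N$ is cut into two infinite parts by some member. One has $\aleph_1\leqslant\mathfrak s\leqslant2^{\aleph_0}$.

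**LEMMA 2.2.** ([5, 8].) *Every compact Hausdorff space of weight less than $\mathfrak s$ is sequentially compact. The cube $[0,1]^{\mathfrak s}$ is not sequentially compact.*

**LEMMA 2.3.** ([6].) *Let $K$ be a nonempty finite-dimensional compact convex set, and let $h:[a,b]\times K\to K$ be continuous. Then $\{(t,x):h(t,x)=x\}$ has a connected subset meeting both $\{a\}\times K$ and $\{b\}\times K$.*

## 3. EXISTENCE RESULTS

The first theorem assumes neither compactness nor local convexity. Its last step adapts Grothendieck's double limit argument [10].

**THEOREM 3.1.** *Let $I$ be countable, and let each $X_i$ be nonempty, convex and sequentially compact. Then every sequential system on $X$ has a solution.*

PROOF: We may take $I\subset\mathbb N$. First let $J\subset I$ be finite, and let $F_i\subset X_i$ be finite and nonempty for $i\in J$. We claim that some $x\in X$ satisfies $P_i(x)\cap F_i=\emptyset$ for all $i\in J$.

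Fix the coordinates outside $J$ and consider the polytope $\prod_{i\in J}\operatorname{Co}F_i$. By (2), there are continuous functions $\beta_{i,y}\geqslant0$ on it which are positive exactly where $y\in P_i(x)$. By Brouwer's theorem, the map with coordinates
$$\Big(x_i+\sum_{y\in F_i}\beta_{i,y}(x)y\Big)\Big/\Big(1+\sum_{y\in F_i}\beta_{i,y}(x)\Big)$$
has a fixed point. By (iv), all $\beta_{i,y}$ vanish there. This proves the claim.

Applied to the constant sequence $x$, Lemma 2.1 gives a sequentially continuous seminorm $p_{i,x}$ on $E_i$ such that
$$p_{i,x}(z)=0\quad\Longrightarrow\quad\lambda(vz)=0\qquad(v\in T_i(x),\ \lambda\in C_i(x)^*).\tag{3}$$
Choose any $x^1\in X$. Given $x^1,\dots,x^k$, define pseudometrics on the sets $X_i$ by
$$\rho_i^k(y,y')=\sum_{l\leqslant k}p_{i,x^l}\big(\eta_i(y,x_i^l)-\eta_i(y',x_i^l)\big).$$
By (iii) and sequential compactness, $X_i$ is totally bounded for $\rho_i^k$. Choose a finite $1/k$-net $F_i^k$ containing the earlier nets. By the claim, choose $x^{k+1}$ with
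$$P_i(x^{k+1})\cap F_i^k=\emptyset\qquad(i\leqslant k).\tag{4}$$
Since $I$ is countable, some subsequence $(x^k)_{k\in B}$ converges to a point $x\in X$.

Suppose that $y\in P_i(x)$ for some $i$. Choose $y^m\in F_i^m$ with $\rho_i^m(y,y^m)\leqslant1/m$. A subsequence of $(y^m)$ converges to some $y'\in X_i$, and $\rho_i^k(y,y')=0$ for every $k$.

Apply Lemma 2.1 to $(x^k)_{k\in B}$ and put $\varphi=\limsup_{k\in B}\varphi_k$. By (a), $\varphi$ is sequentially continuous, and
$$\varphi(\eta_i(w,x_i))=\limsup_{k\in B}\varphi_k(\eta_i(w,x_i^k))\qquad(w\in X_i).\tag{5}$$
By (1) and (4), this quantity is nonnegative for $w=y^m$. By (iii), it is therefore nonnegative for $w=y'$. On the other hand, (3) shows that the right side of (5) has the same value at $y'$ as at $y$, and this value is negative by (b). The contradiction shows that $x$ is a solution. ∎

For a single inequality, less than sequential compactness may suffice. Let $\delta_n$ be the unit vectors of $\ell_1$, and put $\Delta_n=\operatorname{Co}\{\delta_1,\dots,\delta_n\}$ and $\Delta=\bigcup_n\Delta_n$. Let $A$ be a subset of the unit ball of complex $\ell_\infty$ which contains the unit vectors. The map
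$$x\mapsto(\langle a,x\rangle)_{a\in A},\qquad\langle a,x\rangle=\sum_na_nx_n,$$
identifies $\Delta$ with a subset of the real locally convex space $\mathbb C^A$. Its closure $X(A)$ is compact and convex. Call a sequence $(x^k)$ in $\ell_1$ *slow* if $\|x^{k+1}-x^k\|_1\to0$.

**THEOREM 3.2.** *Suppose that every slow sequence in $\Delta$ has a subsequence converging in $X(A)$. Then every single sequential variational inequality on $X(A)$ has a solution.*

PROOF: Choose a norm dense sequence $(y_n)$ in $\Delta$ with $y_n\in\Delta_n$. For $x\in\Delta$, let $\beta_n(x)$ be the norm distance from $x$ to $\{x'\in\Delta:y_n\notin P(x')\}$. Norm convergence implies convergence in $X(A)$, so by (2) we have $\beta_n(x)>0$ exactly when $y_n\in P(x)$.

For $t\geqslant0$ and $x\in\Delta$, put
$$w_n=(t-n)^+\beta_n(x),\qquad z=\frac{x+\sum_nw_ny_n}{1+\sum_nw_n}.$$
For each $n\geqslant2$, multiply the $n$th coordinate of $z$ by $\min\{1,(t+1-n)^+\}$, and add the removed mass to the first coordinate. Call the result $h(t,x)$. The map $h$ is norm continuous and sends $[0,N]\times\Delta$ into $\Delta_N$.

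Let $\Sigma=\{(t,x):h(t,x)=x\}$. If $(t,x)\in\Sigma$, then the coordinates of $x$ and $z$ with index greater than $\max\{t,1\}$ vanish. Thus $z=x$, and (iv) gives
$$y_n\notin P(x)\qquad(n<t).\tag{6}$$

For each integer $m\geqslant0$, cover the compact set $\Sigma\cap\{m\leqslant t\leqslant m+1\}$ by finitely many open balls of radius $1/(m+1)$ centred in it. Join two balls when they intersect. The resulting graph is locally finite. By Lemma 2.3, the finitely many balls meeting $\{t=0\}$ are connected to balls with arbitrarily large $m$. König's lemma therefore gives an infinite simple path. Its centres $(t_k,x^k)$ satisfy $t_k\to\infty$, and $(x^k)$ is slow.

Let $x$ be the limit of a subsequence of $(x^k)$. By (2) and (6), $P(x)$ contains no $y_n$. Evaluation is jointly continuous on the product of $L(E,Y)$ with a bounded set, and $T(x)$ is compact, so $P(x)$ is open in $X(A)$. Since the $y_n$ are dense in $X(A)$, we obtain $P(x)=\emptyset$. ∎

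## 4. NONEXISTENCE RESULTS

Call a sequence $(u_n)$ *exposed* if, for every $n$, the affine hull of $u_1,\dots,u_n$ misses the closed convex hull of $\{u_m:m>n\}$. The next proof uses Klee's idea of moving points along a ray [11]. With two factors, the ray can advance in one while resting at a vertex of the other.

**LEMMA 4.1.** *For $i=1,2$, let $K_i$ be a compact set in a Hausdorff locally convex space $E_i$. Suppose that $K_i$ is the closed convex hull of an exposed sequence with no convergent subsequence. Then, on $K=K_1\times K_2$, there are sequentially continuous maps $F:K\to K$ and $T=(T_1,T_2):K\to E_1^*\times E_2^*$ such that*
$$\langle T(x),F(x)-x\rangle<0\qquad(x\in K).\tag{7}$$
*In particular, the scalar system given by $T_1,T_2$ has no solution.*

PROOF: Let $(u_n)$ and $(u'_n)$ be the two sequences, and let $R_n$ be the closed convex hull of $\{u_m:m\neq n\}$. Then $u_n\notin R_n$. Otherwise $u_n$ would be a convex combination of $u_1,\dots,u_{n-1}$ and a point of $\overline{\operatorname{Co}}\{u_m:m>n\}$. Exposedness at $n$ forces the last coefficient to vanish, and this contradicts exposedness at $n-1$.

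Choose a continuous affine function $h_n$ with $h_n(u_n)=1$ and $h_n\leqslant0$ on $R_n$. Every $z\in K_1$ has the form $\theta u_n+(1-\theta)w$ with $w\in R_n$ and $0\leqslant\theta\leqslant1$, and then $h_n(z)\leqslant\theta$. Hence
$$h_n(z)>1-1/n\quad\Longrightarrow\quad z-u_n\in n^{-1}(K_1-K_1).\tag{8}$$
Put
$$r_1(z)=\sum_n2n\big(1-n(1-h_n(z))\big)^+.$$
On a convergent sequence together with its limit, all but finitely many summands vanish identically, since otherwise (8) would give a convergent subsequence of $(u_n)$. So $r_1$ is finite and sequentially continuous, and $r_1(u_n)\geqslant2n$. Define $r_2$ on $K_2$ in the same way, and let $r(x)=r_1(x_1)+r_2(x_2)$.

Let $\gamma:[0,\infty)\to K$ be affine between consecutive integers, with
$$\gamma(2n-2)=(u_n,u'_n),\qquad\gamma(2n-1)=(u_{n+1},u'_n).$$
Its second coordinate is $u'_n$ on $[2n-2,2n-1]$, and its first is $u_{n+1}$ on $[2n-1,2n]$. Thus $r(\gamma(t))>t$ for all $t$, and $F=\gamma\circ r$ has no fixed point.

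By exposedness and strict separation, some continuous linear functional attains its minimum over $K_1$ exactly on $\operatorname{Co}\{u_1,\dots,u_n\}$. Finitely many further functionals separate the points of this polytope. The same holds in $K_2$. Consequently, for each $m\geqslant0$, a finite set $G_m\subset E_1^*\times E_2^*$ distinguishes each point of $\gamma([0,m+1])$ from every other point of $K$. Define
$$T(x)=\sum_{m\geqslant0}(1-|r(x)-m|)^+\sum_{g\in G_m}g(x-F(x))\,g.$$
Along a convergent sequence this is a fixed finite sum with convergent coefficients, so $T$ is sequentially continuous. Moreover,
$$\langle T(x),F(x)-x\rangle=-\sum_{m\geqslant0}(1-|r(x)-m|)^+\sum_{g\in G_m}g(x-F(x))^2<0.$$
If $x$ solved the system, testing at the coordinates of $F(x)$ and adding would contradict this. ∎

**THEOREM 4.2.** *For a nonempty compact convex set $Z$ in a Hausdorff locally convex space, the following are equivalent.*

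(a) *$Z$ is sequentially compact.*

(b) *Every countable sequential system whose sets $X_i$ are closed convex subsets of $Z$ has a solution.*

(c) *For every nonempty closed convex $K\subset Z$, every sequential system of two scalar variational inequalities on $K\times K$ has a solution.*

PROOF: Theorem 3.1 shows that (a) implies (b), and (c) is a special case of (b). Suppose that (a) fails, and take a sequence in $Z$ with no convergent subsequence. By Lemma 4.1, it is enough to extract an exposed subsequence.

Suppose that $u_1,\dots,u_n$ have been chosen, together with a subsequence from which all later terms are to be taken. Let $L$ be the affine hull of $u_1,\dots,u_n$. This subsequence has a cluster point outside $L$. Otherwise, take finitely many continuous linear functionals separating the points of $L$, and a further subsequence on which they converge. It would have just one cluster point in the compact set $Z$, and so would converge.

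Choose a closed convex neighbourhood of this cluster point which misses $L$. Keep only the terms lying in it, and take $u_{n+1}$ among them. The resulting sequence is exposed. ∎

**COROLLARY 4.3.** *Let $\kappa$ be an infinite cardinal. All countable sequential systems on compact convex sets $X_i$ of weight at most $\kappa$ are solvable if and only if $\kappa<\mathfrak s$. Some compact convex set of weight $\mathfrak s$ carries both an unsolvable sequential scalar variational inequality and a sequentially continuous self-map without fixed points.*

PROOF: For $\kappa<\mathfrak s$, use Lemma 2.2 and Theorem 3.1. For the rest, apply the proof of Theorem 4.2 to $[0,1]^{\mathfrak s}$, and regard $K\times K$ as a single set. By (7), it carries the required inequality and map. Its weight is at most $\mathfrak s$, and equals $\mathfrak s$ by Lemma 2.2. ∎

For $\kappa=\aleph_1$, the assertion of solvability is thus independent of ZFC. It fails under the continuum hypothesis, and holds under Martin's axiom with $2^{\aleph_0}>\aleph_1$ (see [8]).

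Taking $Z$ to be a ball of a dual Banach space with its weak* topology, we have

**COROLLARY 4.4.** *Let $B$ be a real Banach space. The unit ball of $B^*$ is weak\* sequentially compact if and only if, for every nonempty weak\* compact convex $K\subset B^*$ and all weak\*-to-norm sequentially continuous $T_1,T_2:K\times K\to B$, the corresponding scalar system has a solution.*

To separate single inequalities from systems, we need a property of slow sequences. For $z$ in complex $\ell_1$, put
$$d(z)=(2\|z\|_\infty-\|z\|_1)^+.$$
If $z$ has finite support, the polygon inequality shows that $d(z)$ is the least value of $|\sum_n\zeta_nz_n|$ over complex numbers $\zeta_n$ of modulus one.

**LEMMA 4.5.** *Every slow sequence $(c^k)$ in the unit ball of complex $\ell_1$ has a subsequence which converges coordinatewise to some $w\in\ell_1$ and satisfies $d(c^k-w)\to0$.*

PROOF: Suppose not. Interpolate linearly to obtain a path $c(t)$, and put $\tau_N(t)=\sum_{n>N}|c_n(t)|$. Say that $n$ *leads beyond $N$ at $t$* if $n>N$ and $|c_n(t)|>\tau_N(t)/2$. At most one index does so, and it then also leads beyond every $N'$ with $N\leqslant N'<n$. Our assumption gives:

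(∗) Every sequence $t_j\to\infty$ has a subsequence at whose points indices $n_j\to\infty$ lead beyond a fixed $N$, with $\inf_j|c_{n_j}(t_j)|>0$.

Indeed, by slowness we may assume that $c(t_j)\to w$ coordinatewise and $d(c(t_j)-w)\geqslant2\delta>0$. Let $n_j$ be the position of the coordinate of $c(t_j)-w$ of largest modulus, and take any $N$ with $\sum_{n>N}|w_n|<\delta$.

We shall contradict (∗) by finding $t_j\to\infty$ with
$$\lim_N\limsup_j\tau_N(t_j)=0.\tag{9}$$

A *switch* is a sequence of compact intervals $J_j$ with $\min J_j\to\infty$, for which there are a fixed $N$ and indices $n_j\neq n'_j$, both tending to infinity, each of which leads beyond $N$ at some point of $J_j$. Switches exist by (∗). A *subswitch* is a switch obtained by passing to a subsequence and shrinking the intervals. The *height* of a switch is $\lim_N\limsup_j\max_{J_j}\tau_N$.

*Step 1.* Suppose that distinct indices $n,n'$ lead beyond $N$ at $s,t$ respectively. Move from $s$ towards $t$ until first $|c_n|=\tau_N/2$, and let $H(s,t,N)$ be the closed interval traversed. On this interval $|c_n|\geqslant\tau_N/2$, so no other index leads beyond $N$. At its far endpoint, no index leads beyond $N$.

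Now let distinct $n_j,n'_j$ lead beyond a fixed $N$ at $s_j,t_j\to\infty$, and let $N\leqslant N_j<\min\{n_j,n'_j\}$ with $N_j\to\infty$. Then *a subsequence of $H(s_j,t_j,N_j)$ is a switch*. To see this, apply (∗) to the far endpoints. The indices it supplies are eventually at most $N_j$, and so differ from $n_j$.

*Step 2.* Suppose that every switch has subswitches of arbitrarily small height. Choose successive subswitches, the $r$th satisfying $\tau_{N_r}<1/r$ on all its intervals for some $N_r$. Points $t_r\geqslant r$ taken from the $r$th subswitch satisfy (9).

We may therefore assume that, for some switch, the infimum $\lambda$ of the heights of its subswitches is positive. Fix a subswitch $(J_j)$ and $N_0$ such that $\tau_{N_0}<1.1\lambda$ on every $J_j$. From now on, all subswitches are subswitches of $(J_j)$.

For $M\geqslant N_0$, call $t\in\bigcup_jJ_j$ *$M$-high* if $t\geqslant M$ and $\tau_M(t)>0.9\lambda$. Every subswitch has height at least $\lambda$, and so contains $M$-high points for every $M$. If $t$ is $M$-high and $n$ leads beyond $N$ at $t$, where $N_0\leqslant N\leqslant M$, then $n>M$. This is because $|c_n(t)|>0.45\lambda$, while $\tau_{N_0}(t)-\tau_M(t)<0.2\lambda$.

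There is $M_1\geqslant N_0$ such that, at every $M_1$-high point $t$, some index $\ell(t)$ leads beyond $M_1$. Otherwise choose, for each $M$, an $M$-high point at which no index leads beyond $M$. By the preceding observation, the indices supplied by (∗) eventually exceed $M$. They then lead beyond $M$, a contradiction.

*Step 3.* For $M\geqslant M_1$, an *$M$-pair* is an ordered pair of $M$-high points in the same $J_j$ with different values of $\ell$. Both values exceed $M$. We claim that *every subswitch has an interval containing an $M$-pair*.

Pass to a subsequence whose $j$th interval contains an $(M+j)$-high point $s_j$. One of the two indices defining the switch differs from $\ell(s_j)$; say it is $n_j$, leading at $t_j$. Put $N_j=\min\{n_j,\ell(s_j)\}-1$, and discard finitely many terms so that $N_j\geqslant M_1$. By Step 1, a subsequence of $H(t_j,s_j,N_j)$ is a subswitch. On $H(t_j,s_j,N_j)$ the index $\ell(s_j)$ never leads beyond $N_j$, and hence never leads beyond $M_1$. Any $M$-high point of this subswitch therefore forms an $M$-pair with the corresponding $s_j$.

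*Step 4.* For every $M\geqslant M_1$ there is $M'>M$ such that $H(s,t,M')$ contains an $M$-pair whenever $(s,t)$ is an $M'$-pair. Otherwise Step 1, applied to counterexamples with $M'\to\infty$, gives a subswitch contradicting Step 3. On $H(s,t,M')$ only $\ell(s)$ can lead beyond $M'$. So one member of the $M$-pair satisfies $M<\ell\leqslant M'$, and we list that member first.

Put $M_{r+1}=M_r'$. Given $R$, take an $M_{R+1}$-pair $(s_{R+1},t_{R+1})$. For $r=R,\dots,1$ we obtain $M_r$-pairs $(s_r,t_r)$ in $H(s_{r+1},t_{r+1},M_{r+1})$ with $M_r<\ell(s_r)\leqslant M_{r+1}$. The intervals $H(s_r,t_r,M_r)$ are nested, and for $r\leqslant R$ we have, on the $r$th,
$$\tau_{M_{r+1}}\leqslant\tau_{M_r}-|c_{\ell(s_r)}|\leqslant\tau_{M_r}/2.$$
Thus $s_1\geqslant M_{R+1}$ and $\tau_{M_{r+1}}(s_1)\leqslant2^{-r}$ for all $r\leqslant R$. Letting $R\to\infty$ gives (9). ∎

The next theorem is in the spirit of Novák's example [13] of two countably compact spaces whose product is not countably compact.

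**THEOREM 4.6.** *Assume the continuum hypothesis. There is a compact convex set $Z$ in a Hausdorff locally convex space such that*

(a) *every single sequential variational inequality on $Z$ has a solution, set-valued operators and moving cones being allowed;*

(b) *some sequential system of two scalar variational inequalities on $Z\times Z$ has no solution.*

PROOF: We construct $A$ so that, in $Z=X(A)$, every slow sequence from $\Delta$ has a convergent subsequence, but $(\delta_n)$ has none. Then (a) follows from Theorem 3.2. The functionals $x_1+\dots+x_n$ show that $(\delta_n)$ is exposed, so (b) follows from Lemma 4.1.

A *frame* is a sequence $b=(b_n)$ of nonzero finitely supported complex vectors whose supports partition $\mathbb N$ and whose nonzero entries have modulus one. Let $V(b)$ consist of the vectors $a_0+\sum_n\theta_nb_n$, where $a_0$ is finitely supported and $\theta$ is bounded. A *block* of $b$ is a finite sum of unimodular multiples of distinct vectors $b_n$. Write $b'\preceq b$ if all but finitely many vectors of $b'$ are blocks of $b$. This relation is transitive and implies $V(b')\subset V(b)$.

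Every chain $b^1\succeq b^2\succeq\cdots$ has a lower bound. Indeed, choose finite sets $\emptyset=S_1\subset S_2\subset\cdots$ with union $\mathbb N$, such that $S_j$ is a union of supports from $b^j$ and each vector of $b^j$ supported outside $S_j$ is a block of each of $b^1,\dots,b^j$. Then $S_{j+1}\setminus S_j$ is a union of supports from $b^j$. The corresponding vectors, taken over all $j$, form the required frame.

Next let $b$ be a frame and $(x^k)$ a slow sequence in $\Delta$. We claim that there are $b'\preceq b$ and a subsequence along which $\langle a,x^k\rangle$ converges for every $a\in V(b')$.

The vectors $c^k=(\langle b_n,x^k\rangle)_n$ form a slow sequence in the unit ball of $\ell_1$. Take the subsequence and the limit $w$ given by Lemma 4.5. Passing to a further subsequence, we may assume that $x^k$ converges coordinatewise, and that there are disjoint nonempty finite sets $R_k$ with
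$$\sum_{n\notin R_k}|c_n^k-w_n|\to0.$$
Since $d$ is Lipschitz and $d(c^k-w)\to0$, there are unimodular numbers $\zeta_n$ with
$$\sum_{n\in R_k}\zeta_n(c_n^k-w_n)\to0.$$
Form $b'$ by replacing, for each $k$, the vectors $b_n$ with $n\in R_k$ by the single vector $\sum_{n\in R_k}\zeta_nb_n$. Each $a\in V(b')$ has the form $a_0+\sum_n\theta_nb_n$, where $\theta$ is bounded and $\theta_n/\zeta_n$ is constant on each $R_k$. The two displays give $\langle\theta,c^k-w\rangle\to0$. Hence $\langle a,x^k\rangle=\langle a_0,x^k\rangle+\langle\theta,c^k\rangle$ converges, as claimed.

By the continuum hypothesis, enumerate in type $\omega_1$ both the slow sequences in $\Delta$ and the infinite sets $B_\alpha\subset\mathbb N$. We choose frames $b^\alpha$ and vectors $a^\alpha$ recursively. At stage $\alpha$, take a frame below the countably many earlier frames. The claim gives a frame $b^\alpha$ below it, and a subsequence of the $\alpha$th slow sequence on which every member of $V(b^\alpha)$ converges. Thin this subsequence so that the countably many $a^\beta$ with $\beta<\alpha$ also converge on it. Let $a^\alpha$ be the sum of a subfamily of $b^\alpha$, chosen so that $|a^\alpha_n|$ takes each of the values $0$ and $1$ infinitely often on $B_\alpha$. This is possible because the supports are finite and cover $\mathbb N$.

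Let $A$ consist of the unit vectors and all the $a^\alpha$. For $\beta\geqslant\alpha$ we have $a^\beta\in V(b^\alpha)$, so the subsequence selected at stage $\alpha$ converges in $X(A)$. The coordinate $a^\alpha$ prevents $(\delta_n)_{n\in B_\alpha}$ from converging. ∎

We finish with the hypothesis on the kernel. The example is a transfinite form of the familiar game of naming the larger number.

EXAMPLE 4.1. Let $X$ be the set of Radon probability measures on $[0,\omega_1]$, with the weak* topology. It is compact, convex and of weight $\aleph_1$. Each such measure is concentrated on a countable set. Any countably many of them are therefore concentrated on a metrisable compact set $[0,\xi]\cup\{\omega_1\}$ with $\xi<\omega_1$, in which $\omega_1$ is isolated. In particular, $X$ is sequentially compact.

If $\beta<\omega_1$ is a successor ordinal, put $k(\omega_1,\beta)=-1$, and for $\alpha<\omega_1$ let $k(\alpha,\beta)$ be $-1$, $0$ or $1$ according as $\alpha<\beta$, $\alpha=\beta$ or $\alpha>\beta$. For all other $\beta\leqslant\omega_1$, put $k(\cdot,\beta)=1$. Define
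$$f(\mu,\nu)=\sum_{\alpha,\beta}k(\alpha,\beta)\,\mu(\{\alpha\})\,\nu(\{\beta\}).$$
Each $k(\cdot,\beta)$ is continuous on $[0,\xi]\cup\{\omega_1\}$. By dominated convergence, $f$ is sequentially continuous in $\mu$. It is affine in $\nu$, and $f(\mu,\mu)\geqslant0$ because $k(\alpha,\beta)+k(\beta,\alpha)\geqslant0$.

Fix $\mu_0\in X$. Let $\eta(\nu,\mu)=f(\mu,\nu)\mu_0$, let $T$ be constantly the total mass functional, and let $C\equiv[0,\infty)$. Conditions (i), (ii) and (iv) hold, as do the algebraic hypotheses of [15, Corollary 3.2], and $\eta$ is sequentially continuous in its second argument.

Given $\mu$, choose a successor $\beta<\omega_1$ above all its atoms other than $\omega_1$. The point mass $\nu$ at $\beta$ gives $f(\mu,\nu)=-1$, so there is no solution. Thus sequential continuity of the kernel in its first argument cannot be omitted from Theorem 3.1, even for one inequality on a compact set of weight $\aleph_1$.

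REMARK 4.1. Only Theorem 4.6 assumes an axiom beyond ZFC, and we do not know whether it can be avoided. Part (a) of that theorem concerns $Z$ itself, and makes no assertion about its closed convex subsets. Also, Theorem 3.1 is not a fixed point theorem, and does not settle the question of [4, Problem 2.8] on self-maps of sequentially compact convex sets.
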